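\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P(X)}
\newcommand{\En}{\mathscr E}
\newcommand{\D}{\operatorname{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Imp}{\operatorname{Imp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sinkhorn Geometry on a Cone and a Short Proof of $\sqrt n$-Inference}
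\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of the Sinkhorn divergence induces a Riemannian geometry on probability
measures. Saidi, Gunsilius and Mena proved that the plug-in estimators of its geodesics,
logarithmic map, squared distance and parallel imputation map have Gaussian limits at rate
$\sqrt n$, and that the bootstrap is consistent for them. We give a short, self-contained
proof of these results in full. The measures are parameterized by the unit vectors of a
convex cone in a reproducing kernel Hilbert space, and we extend the metric off the unit
sphere so that it is invariant under dilations. The sphere is then totally geodesic, so
geodesics and parallel transport solve one unconstrained ODE. The distance becomes a minimum
over a convex set of paths, and is differentiated by adding a fixed path to a competitor.
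Sampling enters only through an exact resolvent identity for the parameterization. The proof
needs less smoothness of the kernel than the original, and it gives a formula for the
asymptotic variance of the distance.
\end{abstract}

\section{Introduction}

The second-order expansion of the Sinkhorn divergence defines a metric tensor on the space
of probability measures, and with it a geodesic distance $d_S$ \citep{LLMST}. \citet{SGM}
showed that the basic operations of this geometry can be estimated at the parametric rate.
Informally, their main result is the following. Let $\Theta$ be the geodesic between two
measures, its initial velocity, the squared distance, or the curve obtained from three
measures by parallel imputation. If the population geodesics are nondegenerate and have
densities bounded below, then the plug-in estimator satisfies
\[
  \sqrt n(\widehat\Theta_n-\Theta)\rightsquigarrow\mathbb Z_\Theta
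\]
for a centered Gaussian element $\mathbb Z_\Theta$, whose law the bootstrap estimates
consistently. The precise statement is Theorem~\ref{thm:main} below, which contains their
Theorems 3.5--3.8.

The original proof, which is the only one we know of, is long. It first differentiates the
Schr\"odinger potentials and a chain of operators with respect to the measure. It then has
to handle two constraints. Because of the unit mass, the natural coordinate $B_\mu$ lies on a
Hilbert sphere, and the ODEs are solved in charts that are stitched together. Because of
nonnegativity, competitors for the distance are built by nonlinear reweighting in a second
coordinate system.

We avoid these steps. The main idea is to drop the normalization and to divide the ambient
metric by the squared norm of the base point.

\medskip
\noindent\emph{Contributions.} The simplifications are of two kinds.
\begin{enumerate}
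\item \emph{Analytical:} In the rescaled metric the position vector field is parallel.
Solutions of the unconstrained equations therefore respect the sphere automatically, and no
charts or projections are needed. Moreover, the admissible paths form a convex cone on which
the energy is dilation invariant. The derivative of $d_S^2$ then follows from two additive
competitors.
\item \emph{Statistical:} One algebraic identity shows that $\mu\mapsto B_\mu$ is
differentiable in the dual norm of the kernel's Hilbert space, with a quadratic remainder.
Every estimator is a function of the $B$-coordinates of the empirical measures, so nothing
else is differentiated with respect to a measure. In particular, we use no differentiability
theory for Schr\"odinger potentials. The condition $s>m+d/2$, $m>d/2$ on the Sobolev order of
the kernel relaxes to $s>d/2$.
\end{enumerate}

\noindent\emph{Outline of the paper.} Section~\ref{sec:prelim} defines the objects to be
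estimated. Section~\ref{sec:geometry} develops the geometry of the cone.
Section~\ref{sec:limits} linearizes the geometric operations and proves the main theorem.
Appendix~\ref{sec:tools} states the textbook tools that we use. From \citet{SGM} we take
definitions but invoke no results. From the theory of entropic transport we invoke only the
existence of the self-transport potential.

\subsection{Related Work}

\emph{Sinkhorn Geometry.} The metric, the distance and the coordinate $B_\mu$ are due to
\citet{LLMST}; the coordinate is implicit in \citet{Feydy}. The former paper identifies the
image of $B$ as the compact intersection of a convex cone with the sphere. It also proves a
spectral gap for the self-transport operator, relates the velocities of $\mu_t$ and
$B_{\mu_t}$, and obtains minimizing paths by the direct method. We reprove what we need of
this, obtaining the gap from a Doeblin bound as in \citet[Proposition~2.2]{Navas}. That paper
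constructs a Levi-Civita connection on manifolds of positive Sobolev densities, and
\citet{LLS} study discretizations of $d_S$.

\medskip
\emph{Statistical Inference.} For entropic potentials, \citet{Luise} prove Lipschitz bounds
with respect to a kernel norm, and \citet{GLN} and \citet{GKRS} prove limit theorems. The
last of these is the starting point of \citet{SGM}, to whom we owe the domain $U_+$, the
operators $J_p$ and $S_p$, and the plan of combining ODE theory, the implicit function
theorem and the delta method. Three of their arguments reappear here in shorter form. These
are the Euler--Lagrange regularity argument, the passage from convergence of energies to
strong convergence, and the passage from dense directions to Hadamard differentiability. Our
identity \eqref{eq:resolvent} extends their uniqueness computation from one measure to two.

\medskip
\emph{Classical Ingredients.} Rescaling a Riemannian cone into a cylinder is a standard
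conformal change. The Christoffel calculus in Hilbert space can be found in \citet{Lang}.
Restoring feasibility by mixing in a strictly feasible point is the usual role of a Slater
condition in sensitivity analysis \citep{LM,BS}. Our cone has empty interior, so we carry out
that argument directly.

\subsection{Notation}

\emph{Analysis.} Smooth means $C^\infty$ in the Fr\'echet sense. We write $\D_h$ for the
derivative in direction $h$, and $\D_1,\D_2$ for partial derivatives. The symbols
$\ip\cdot\cdot$, $\|\cdot\|$ and $\perp$ refer to the Hilbert space $\cH$ introduced below,
and $\mathbb S$ is its unit sphere. Its dual is $(\cH^*,\|\cdot\|_*)$, and $\cH_0^*$ consists
of the functionals that vanish on constants. Products and quotients of functions are
pointwise. Curves are indexed by $t\in[0,1]$, and $\mathbb H=H^1([0,1];\cH)$.

\medskip
\noindent\emph{Statistics.} We write $\widehat\mu_n$ for the empirical measure of $n$ i.i.d.\
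draws from $\mu$, and $\widehat\mu_n^B$ for that of a nonparametric bootstrap resample. The
samples from different populations are independent and are resampled independently. The arrow
$\rightsquigarrow$ denotes weak convergence. The arrow $\rightsquigarrow_B$ means that the
conditional law given the data converges in the bounded Lipschitz metric, in probability.

\subsection{Preliminaries}\label{sec:prelim}

\begin{asmpt}[Standing assumptions]\label{as:standing}
The domain $X\subset\mathbb R^d$ is a closed ball of positive radius, $\varepsilon>0$ is
fixed, and $s>d/2$ is an integer. The kernel $k_c=e^{-c/\varepsilon}$ has the form
$k_c(x,y)=\kappa(x-y)$, where $\kappa:\mathbb R^d\to(0,1]$ is continuous, even and positive
definite, and $\widehat\kappa(\omega)\asymp(1+|\omega|^2)^{-s}$.
\end{asmpt}

\noindent\emph{The RKHS.} The reproducing kernel Hilbert space $\cH$ of $k_c$ is $H^s(X)$
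with an equivalent norm \citep[Corollary~10.48]{Wendland}. We use three standard properties
of it: $\|f\|_\infty\le\|f\|$; $\|ff'\|\le C\|f\|\|f'\|$ \citep[Theorem~4.39]{AF}; and
$1/f\in\cH$ whenever $f\in\cH$ is positive \citep[Chapter~13, Section~3]{Taylor}. Inversion
in a Banach algebra is smooth, so $p\mapsto1/p$ is smooth on the open set
$V_+=\{p\in\cH:p>0\}$. Let $H_c:\cH^*\to\cH$ be the Riesz isometry. On measures it is
$H_c\sigma=\int k_c(x,\cdot)\,d\sigma(x)$. For $\sigma\in\cH^*$ and $p\in V_+$, put
$(\sigma/p)(f)=\sigma(f/p)$.

\medskip
\noindent\emph{The Metric and the Distance.} For $\mu\in\cP$ let
$B_\mu=e^{-f_{\mu,\mu}/\varepsilon}$, where $f_{\mu,\mu}$ is the symmetric Schr\"odinger
potential \citep[Section~2]{LLMST}. The Schr\"odinger system says that $B_\mu$ is a positive
continuous solution of $p=H_c(\mu/p)$. Thus $B_\mu\in V_+$ and
\begin{equation}\label{eq:fixed}
  \ip{B_\mu}{f}=\int f/B_\mu\,d\mu\qquad(f\in\cH).
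\end{equation}
In particular $\|B_\mu\|=1$. Also $\mu(f)=\ip{B_\mu}{B_\mu f}$, so $B$ is injective.

Write $p=B_\mu$, and let $K_\mu$ be the integral operator with kernel
$k_c(x,y)/(p(x)p(y))$ on the space $L_0^2(\mu)$ of mean-zero functions. For $u\perp p$ we
have $u/p\in L_0^2(\mu)$, and the metric tensor is
\begin{equation}\label{eq:metric}
  \tilde{\mathbf g}_\mu(u,u)=\frac\varepsilon2\Big(\|u\|^2
  +2\big\langle u/p,(\id-K_\mu)^{-1}(u/p)\big\rangle_{L^2(\mu)}\Big).
\end{equation}
The distance is given by
\begin{equation}\label{eq:distance}
  d_S^2(\mu,\nu)=\inf\Big\{\int_0^1\tilde{\mathbf g}_{\mu_t}(\dot\beta_t,\dot\beta_t)\,dt:\
  \mu_t\in\cP,\ \beta=(B_{\mu_t})_t\in\mathbb H,\ \mu_0=\mu,\ \mu_1=\nu\Big\}.
\end{equation}
Every minimizer has constant speed, since otherwise reparameterization by arc length would
lower the integral. We call a minimizer \emph{positive} if $\mu_t\ge\rho_{\min}\,dx$ for all
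$t$ and some constant $\rho_{\min}>0$.

\medskip
\noindent\emph{Ambient Operations.} We now recall the definitions of
\citet[Section~3 and Appendix~C.3]{SGM}. For $p\in V_+$ define a self-adjoint operator $J_p$
on $\cH$ by
\[
  \ip{J_pu}{w}=\ip{p}{uw/p}-\ip pu\ip pw/\|p\|^2 .
\]
On $U_+=\{p\in V_+:\|J_p\|_{\rm op}<1\}$ set $S_p=(\id+J_p)(\id-J_p)^{-1}$. The operator with
bilinear form $\ip{q}{fuw}$ is a bounded bilinear function of $(q,f)$, so $J$ is smooth in
operator norm. Hence $U_+$ is open and $S$ is smooth. Each $S_p$ is self-adjoint, positive
and invertible. Since $J_{\lambda p}=J_p$ for $\lambda>0$ and $J_pp=0$, we have
\begin{equation}\label{eq:homog}
  S_{\lambda p}=S_p,\qquad S_pp=p .
\end{equation}

Let $\gamma$ be a $C^1$ curve in $U_+\cap\mathbb S$. A $C^1$ field $w$ with
$w_t\perp\gamma_t$ is \emph{parallel} if, at every time and for all $z\perp\gamma_t$,
\begin{equation}\label{eq:PT}
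  2\ip{S_\gamma\dot w}{z}+\ip{(\D_{\dot\gamma}S_\gamma)w}{z}
  +\ip{(\D_wS_\gamma)\dot\gamma}{z}-\ip{(\D_zS_\gamma)\dot\gamma}{w}=0. \tag{PT}
\end{equation}
This is their parallel transport equation, paired with $2S_\gamma z$.\footnote{They write the
last term through an explicit vector $C_p(u,w)^\sharp$. For $u,w\perp p$, the vectors
$\xi=(\id-J_p)^{-1}u$ and $\zeta=(\id-J_p)^{-1}w$ are orthogonal to $p$. Since
$S=2(\id-J)^{-1}-\id$, we get
$\ip{(\D_zS_p)u}{w}=2\ip{(\D_zJ_p)\xi}{\zeta}=2\ip{z}{\xi\zeta/p}-2\ip{p}{z\xi\zeta/p^2}$,
which is their $\ip{C_p(u,w)^\sharp}{z}$.}
A $C^2$ curve in $U_+\cap\mathbb S$ is an \emph{ambient geodesic} if its velocity is
parallel. For $u\perp B_\mu$, we write $\exp_\mu(u)\in C^1([0,1];\cH)$ for the whole ambient
geodesic with initial data $(B_\mu,u)$. The set $\mathfrak D_{\exp}$ consists of the pairs
$(\mu,u)$ for which it exists on $[0,1]$.

\begin{defn}[Regular pairs]
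A \emph{regular pair} is a pair $(\mu,\nu)$ together with a positive minimizer
$\beta=(B_{\mu_t})_t$ of \eqref{eq:distance} along which $\mu$ and $\nu$ are
\emph{nonconjugate}. This means that the derivative of $u\mapsto\exp_\mu(u)(1)$ at
$v=\dot\beta_0$ is an isomorphism from $B_\mu^\perp$ onto $B_\nu^\perp$.
\end{defn}

Propositions~\ref{prop:EL} and~\ref{prop:exp} show that this derivative exists. For
$(\mu',\nu')$ near a regular pair, $\log_{\mu'}(\nu')$ denotes the unique
$u\perp B_{\mu'}$ near $v$ with $\exp_{\mu'}(u)(1)=B_{\nu'}$; see
Proposition~\ref{prop:log}. This is the local branch used by \citet{SGM}. Finally,
\emph{parallel imputation} is $\Imp(\mu,\nu,\rho)=\exp_\nu(w_1)$, where $w$ is the parallel
field along $\exp_\mu(\log_\mu(\nu))$ with $w_0=\log_\mu(\rho)$.

\section{Sinkhorn Riemannian Geometry on a Cone}\label{sec:geometry}

In this section we differentiate $B$, describe its image, and introduce the
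dilation-invariant metric. We then show that this metric reproduces both \eqref{eq:PT} and
\eqref{eq:distance} with no constraint on the norm.

\subsection{Differentiating the Change of Variables}

\begin{lemma}[Resolvent identity]\label{lem:B}
Let $\mu\in\cP$ and $p=B_\mu$. Then $p$ is the only solution of $p=H_c(\mu/p)$ in $V_+$.
There is a constant $C_\mu$ such that, for all $\mu'\in\cP$,
\[
  \|B_{\mu'}-B_\mu-\D_{\mu'-\mu}B_\mu\|\le C_\mu\|\mu'-\mu\|_*^2,
  \qquad\text{where}\quad \D_\sigma B_\mu:=(\id+J_p)^{-1}H_c(\sigma/p).
\]
The map $\sigma\mapsto\D_\sigma B_\mu$ is bounded and linear from $\cH_0^*$ to $p^\perp$.
\end{lemma}

\begin{proof}
For $q\in\cH$ define a self-adjoint operator $A_q$ by $\ip{A_qu}{w}=\ip{q}{uw/p}$. It is a
bounded linear function of $q$. Let $p'\in V_+$ be any solution of $p'=H_c(\mu'/p')$. Then
$\ip{A_{p'}u}{w}=\int uw/(pp')\,d\mu'$, so $A_{p'}\ge0$. For every $w\in\cH$,
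\[
  \ip{(\id+A_{p'})(p'-p)}{w}
  =\int\frac w{p'}\,d\mu'-\int\frac wp\,d\mu+\int\Big(\frac wp-\frac w{p'}\Big)d\mu'
  =\int\frac wp\,d(\mu'-\mu).
\]
With $\sigma=\mu'-\mu$, this reads
\begin{equation}\label{eq:resolvent}
  p'-p=(\id+A_{p'})^{-1}H_c(\sigma/p).
\end{equation}
Taking $\mu'=\mu$ proves uniqueness. The inverses of $\id+A_{p'}$ and $\id+A_p$ have norm at
most one. Hence $\|p'-p\|\le C\|\sigma\|_*$, and the two inverses differ in norm by at most
$\|A_{p'-p}\|_{\rm op}\le C'\|\sigma\|_*$. Replacing $A_{p'}$ by $A_p$ in
\eqref{eq:resolvent} therefore costs $O(\|\sigma\|_*^2)$. Finally, $A_pp=p$, so $A_p$
preserves $p^\perp$, where it equals $J_p$. This subspace contains $H_c(\sigma/p)$ for every
$\sigma\in\cH_0^*$, because $\ip{H_c(\sigma/p)}{p}=\sigma(1)$.
\end{proof}

\subsection{The Dilation-Invariant Metric}

Consider the convex cone
\[
  \cC=\{H_c\alpha:\ \alpha\text{ is a nonzero, finite, nonnegative measure on }X\}\subset V_+ .
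\]

\begin{lemma}[The cone]\label{lem:cone}
The set $B[\cP]$ is compact and equals $\cC\cap\mathbb S$. We have $\cC\subset U_+$, and
$S_p\ge\id$ on $\cC$. For $p=B_\mu$ and $u\perp p$, we have
$\tilde{\mathbf g}_\mu(u,u)=\frac\varepsilon2\ip{S_pu}{u}$.
\end{lemma}

\begin{proof}
Clearly $B_\mu\in\cC\cap\mathbb S$. Conversely, let $p=H_c\alpha\in\cC\cap\mathbb S$. The
measure $\mu=p\alpha$ has mass $\|p\|^2=1$ and satisfies $p=H_c(\mu/p)$, so $p=B_\mu$ by
Lemma~\ref{lem:B}. Since $\|\mu'-\mu\|_*^2=\iint k_c\,d(\mu'-\mu)^{\otimes2}$, the same lemma
shows that $B$ is continuous on the narrowly compact set $\cP$. Its image is thus compact.

Fix $p=B_\mu$ and define $\iota:p^\perp\to L_0^2(\mu)$ by $\iota u=u/p$. Its adjoint is
$\iota^*\phi=H_c(\phi\mu/p)$. Thus $\iota\iota^*=K_\mu$, and $\iota^*\iota=J_p$ on $p^\perp$
by \eqref{eq:fixed}. The kernel of $K_\mu$ is symmetric and has $\mu$-integral one in each
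variable. It is at least $\delta=\min k_c>0$, because $p\le1$. Subtracting $\delta$ from the
kernel does not change the operator on $L_0^2(\mu)$, so Schur's test gives
$\|K_\mu\|_{\rm op}\le1-\delta$. Hence $0\le J_p\le(1-\delta)\,\id$, and by homogeneity this
holds on all of $\cC$. The last claim follows from \eqref{eq:metric}, since on $p^\perp$
\[
  \id+2\iota^*(\id-\iota\iota^*)^{-1}\iota=\id+2\sum_{j\ge1}J_p^j=S_p.\qedhere
\]
\end{proof}

We equip the open set $U_+\subset\cH$ with the smooth metric
\begin{equation}\label{eq:g}
  g_p(u,w)=\ip{G_pu}{w},\qquad G_p=\frac{\varepsilon}{2\|p\|^2}\,S_p,\qquad u,w\in\cH .
\end{equation}
By Lemma~\ref{lem:cone} it extends $\tilde{\mathbf g}$. By \eqref{eq:homog} it satisfies
\begin{equation}\label{eq:two}
  g_{\lambda p}=\lambda^{-2}g_p,\qquad
  g_p(p,z)=\frac\varepsilon2\frac{\ip pz}{\|p\|^2}=\D_z\ell(p),
  \quad\text{where }\ell(p)=\frac\varepsilon2\log\|p\|.
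\end{equation}

\subsection{The Covariant Derivative}

Define $\Gamma_p(u,w)\in\cH$ by the Christoffel formula
\begin{equation}\label{eq:Gamma}
  2g_p(\Gamma_p(u,w),z)=(\D_ug_p)(w,z)+(\D_wg_p)(u,z)-(\D_zg_p)(u,w)\qquad(z\in\cH).
\end{equation}
Since $G$ and $G^{-1}$ are smooth, $\Gamma$ is smooth on $U_+\times\cH^2$. It is symmetric
and bilinear in $(u,w)$. Along a $C^1$ curve $\gamma$ in $U_+$, put
$\nabla_tw=\dot w+\Gamma_\gamma(\dot\gamma,w)$. Adding two copies of \eqref{eq:Gamma} gives,
for $C^1$ fields $w$ and $z$,
\begin{equation}\label{eq:compat}
  \tfrac{d}{dt}\,g_\gamma(w,z)=g_\gamma(\nabla_tw,z)+g_\gamma(w,\nabla_tz).
\end{equation}

\begin{prop}[The sphere is totally geodesic]\label{prop:sphere}
Let $w$ be a $C^1$ field along a $C^1$ curve $\gamma$ in $U_+$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\nabla_tw=0$, then $\ip{\gamma}{w}/\|\gamma\|^2$ is constant. In particular, if
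$\gamma$ is $C^2$ and $\nabla_t\dot\gamma=0$, then
\begin{equation}\label{eq:norm}
  \log\|\gamma_t\|=\log\|\gamma_0\|+t\,\ip{\gamma_0}{\dot\gamma_0}/\|\gamma_0\|^2 .
\end{equation}
\item If $\gamma$ lies in $\mathbb S$ and $w\perp\gamma$, then \eqref{eq:PT} is equivalent to
$\nabla_tw=0$.
\end{enumerate}
\end{prop}

\begin{proof}
Differentiating the two identities in \eqref{eq:two} gives $\D_pg_p=-2g_p$ and
\[
  (\D_ug_p)(p,z)=\D_u\D_z\ell(p)-g_p(u,z).
\]
This expression is symmetric in $(u,z)$. So when the second argument in \eqref{eq:Gamma} is
$p$, the first and third terms cancel, leaving $\Gamma_p(u,p)=-u$. Thus $\nabla_t\gamma=0$
along every curve, and \eqref{eq:compat} yields
\[
  \tfrac d{dt}\,g_\gamma(\gamma,w)=g_\gamma(\gamma,\nabla_tw).
\]
Together with \eqref{eq:two}, this proves (a). In case (b) it shows that
$\nabla_tw\perp\gamma$. The factor $\|p\|^{-2}$ has zero derivative in directions tangent to
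$\mathbb S$, so the left side of \eqref{eq:PT} equals
$\frac4\varepsilon g_\gamma(\nabla_tw,z)$. Since we may take $z=\nabla_tw$, part (b) follows.
\end{proof}

\subsection{The Geodesic Equations and Variational Minimizers}\label{sec:energy}

The curves with values in $U_+$ form an open subset of $\mathbb H$. On it, define the energy
$\En(\gamma)=\int_0^1g_\gamma(\dot\gamma,\dot\gamma)\,dt$. This is a bounded trilinear
function of $(G\circ\gamma,\dot\gamma,\dot\gamma)$, so it is smooth by (T1) of
Appendix~\ref{sec:tools}. Write $\omega=\gamma/\|\gamma\|$. Then \eqref{eq:two} gives
\begin{equation}\label{eq:split}
  \En(\lambda\gamma)=\En(\gamma)\quad(\lambda>0),\qquad
  \En(\gamma)=\En(\omega)+\frac\varepsilon2\int_0^1\Big(\frac d{dt}\log\|\gamma_t\|\Big)^2dt .
\end{equation}
Let $\mathbb K\subset\mathbb H$ be the convex cone of $\cC$-valued paths. For $p,q\in\cC$ set
\[
  W(p,q)=\inf\{\En(\gamma):\gamma\in\mathbb K,\ \gamma_0=p,\ \gamma_1=q\}.
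\]
By \eqref{eq:split} and Lemma~\ref{lem:cone},
\begin{equation}\label{eq:W}
  d_S^2(\mu,\nu)=W(B_\mu,B_\nu),\quad\text{and the two problems have the same minimizers.}
\end{equation}

Let $\mathcal D=\{H_c(f\,dx):f\in C(X)\}$. This subspace is dense in $\cH$, because any
$u\perp\mathcal D$ satisfies $\int u^2\,dx=0$. Call a path \emph{elementary} if it is a
finite sum of terms $\zeta(t)a$ with $\zeta\in C^1([0,1])$ and $a\in\mathcal D$. If $\beta$
is a positive minimizer, then $\beta_t=H_c(\mu_t/\beta_t)$ with
$\mu_t/\beta_t\ge\rho_{\min}\,dx$. Consequently, for each elementary path $h$,
\begin{equation}\label{eq:slater}
  \lambda\beta\pm h\in\mathbb K\quad\text{for all sufficiently large }\lambda.
\end{equation}
Equivalently, $\beta+rh\in\mathbb K$ for all sufficiently small $|r|$.

\begin{prop}[Positive minimizers are geodesics]\label{prop:EL}
A positive minimizer $\beta$ is $C^2$ and satisfies $\nabla_t\dot\beta=0$. For every
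$h\in\mathbb H$,
\begin{equation}\label{eq:Lambda}
  \D_h\En(\beta)=\Lambda(h_0,h_1):=2g_{\beta_1}(\dot\beta_1,h_1)-2g_{\beta_0}(\dot\beta_0,h_0).
\end{equation}
\end{prop}

\begin{proof}
Define $N\in L^1([0,1];\cH)$ by $\ip{N_t}{a}=(\D_ag_{\beta_t})(\dot\beta_t,\dot\beta_t)$.
Then
\[
  \D_h\En(\beta)=\int_0^1\big(2\ip{G_\beta\dot\beta}{\dot h}+\ip Nh\big)\,dt .
\]
By \eqref{eq:W} and \eqref{eq:slater}, this vanishes for $h=\zeta a$ with
$\zeta\in C_c^\infty((0,1))$ and $a\in\mathcal D$. Since $\mathcal D$ is dense, $N$ is the
weak derivative of $2G_\beta\dot\beta$. Hence $G_\beta\dot\beta$ is continuous, and therefore
so are $\dot\beta$ and $N$. It follows that $G_\beta\dot\beta$ and $G_\beta^{-1}$ are $C^1$,
so $\beta$ is $C^2$. By \eqref{eq:Gamma},
\[
  2G_\beta\nabla_t\dot\beta=\tfrac d{dt}(2G_\beta\dot\beta)-N=0 .
\]
The integrand above is $\frac d{dt}\,2\ip{G_\beta\dot\beta}{h}$, which gives
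\eqref{eq:Lambda}.
\end{proof}

\section{Limit Theorems via Linearization}\label{sec:limits}

We now differentiate each geometric operation as a function of points of $\cH$. The limit
theorems then follow by composing with Lemma~\ref{lem:B}.

\subsection{The Exponential Map and Parallel Transport}

Consider the unconstrained system
\begin{equation}\label{eq:ODE}
  \ddot\gamma=-\Gamma_\gamma(\dot\gamma,\dot\gamma),\qquad
  \dot w=-\Gamma_\gamma(\dot\gamma,w),\qquad(\gamma_0,\dot\gamma_0,w_0)=(p,u,z).
\end{equation}
Let $\mathcal O$ be the set of $(p,u)\in U_+\times\cH$ for which $\gamma$ exists in $U_+$ on
all of $[0,1]$. For such data $w$ also exists on $[0,1]$, since its equation is linear. Write
$\Exp(p,u)=\gamma$ and $\PT(p,u,z)=w_1$.

\begin{prop}[Linearization of the flow]\label{prop:exp}
The set $\mathcal O$ is open, and the maps $\Exp:\mathcal O\to C^1([0,1];\cH)$ and
$\PT:\mathcal O\times\cH\to\cH$ are smooth. Their derivatives in the direction
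$(h_0,\dot h_0,k_0)$ are $h$ and $k_1$ respectively, where
\begin{equation}\label{eq:lin}
\begin{aligned}
  \ddot h+(\D_h\Gamma_\gamma)(\dot\gamma,\dot\gamma)+2\Gamma_\gamma(\dot\gamma,\dot h)&=0,\\
  \dot k+(\D_h\Gamma_\gamma)(\dot\gamma,w)+\Gamma_\gamma(\dot h,w)+\Gamma_\gamma(\dot\gamma,k)&=0.
\end{aligned}
\end{equation}
Suppose $p=B_\mu$ and $u,z\perp p$. Then $(p,u)\in\mathcal O$ if and only if
$(\mu,u)\in\mathfrak D_{\exp}$. In that case $\Exp(p,u)=\exp_\mu(u)$, and $w$ is the unique
parallel field along this curve with $w_0=z$.
\end{prop}

\begin{proof}
Apply (T2) to \eqref{eq:ODE}, viewed as a first-order system for $(\gamma,\dot\gamma,w)$ on
$U_+\times\cH^2$. For the last part, Proposition~\ref{prop:sphere}(a) keeps $\gamma$ in
$\mathbb S$ and $w$ orthogonal to $\gamma$. Part (b) of that proposition identifies the
equations.
\end{proof}

\subsection{The Logarithmic Map}

Write $E(p,u)=\Exp(p,u)(1)$ for the endpoint map.

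\begin{prop}[Linearization of the logarithmic map]\label{prop:log}
Let $(\mu,\nu)$ be a regular pair with minimizer $\beta$, and let $v=\dot\beta_0$. For
$(p,q)$ near $(\beta_0,\beta_1)$ in $\cH^2$, the equation $E(p,u)=q$ has a unique solution
$u=\Log(p,q)$ near $v$. The map $\Log$ is smooth, and
$\log_{\mu'}(\nu')=\Log(B_{\mu'},B_{\nu'})$. At $(\beta_0,\beta_1)$,
\begin{equation}\label{eq:DLog}
  \D_{(a_0,a_1)}\Log=[\D_2E(\beta_0,v)]^{-1}\big(a_1-\D_1E(\beta_0,v)\,a_0\big).
\end{equation}
At the same point, the smooth function $Q(p,q)=g_p(\Log(p,q),\Log(p,q))$ has value
$d_S^2(\mu,\nu)$ and derivative $\Lambda$.
\end{prop}

\begin{proof}
Proposition~\ref{prop:EL} gives $\beta=\Exp(\beta_0,v)$. Put $T=\D_2E(\beta_0,v)$. By
nonconjugacy, $T$ maps $\beta_0^\perp$ isomorphically onto $\beta_1^\perp$. By
\eqref{eq:norm} we have $\log\|E(\beta_0,u)\|=\ip{\beta_0}{u}$, so
$\ip{\beta_1}{T\beta_0}=1$. Hence $T$ is an isomorphism of $\cH$, and the implicit function
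theorem gives $\Log$ and \eqref{eq:DLog}. If $p,q\in\mathbb S$, then \eqref{eq:norm} forces
$\Log(p,q)\perp p$. This identifies $\Log$ with $\log$.

The curve $\gamma^{p,q}=\Exp(p,\Log(p,q))$ has constant speed by \eqref{eq:compat}, so
$Q(p,q)=\En(\gamma^{p,q})$. In particular $Q(\beta_0,\beta_1)=\En(\beta)=d_S^2(\mu,\nu)$. The
derivative of $\gamma^{p,q}$ in the direction $(a_0,a_1)$ is a $C^1$ path with endpoints
$a_0$ and $a_1$. By \eqref{eq:Lambda}, the derivative of $Q$ is $\Lambda$.
\end{proof}

\subsection{Sinkhorn Distance}

The ambient geodesic between two empirical measures may leave $\cC$, so $W$ need not equal
$Q$. We show that the two still agree to first order. Throughout this subsection, $\beta$ is
a positive minimizer for $(\mu,\nu)$ and is the only minimizer. Nonconjugacy is not used.

\begin{lemma}[Convergence of almost minimizers]\label{lem:stable}
Let $\gamma^n\in\mathbb K$ satisfy $\gamma^n_0\to\beta_0$, $\gamma^n_1\to\beta_1$ and
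$\limsup_n\En(\gamma^n)\le\En(\beta)$. Then $\gamma^n\to\beta$ in $\mathbb H$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\log\|\gamma^n_t\|$ is bounded uniformly in $n$ and $t$. So all the
paths lie in one set $\cC_R=\{p\in\cC:R^{-1}\le\|p\|\le R\}$. By Lemma~\ref{lem:cone}, this
set is compact, and $g_p(u,u)\ge c_R\|u\|^2$ on it for some $c_R>0$. The sequence is
therefore bounded in $\mathbb H$. By Arzel\`a--Ascoli, any subsequence has a further
subsequence that converges uniformly, and weakly in $\mathbb H$, to some $\gamma\in\mathbb K$
with endpoints $\beta_0,\beta_1$. Along it $G_{\gamma^n}\to G_\gamma$ uniformly, so expanding
the square gives
\[
  c_R\int_0^1\|\dot\gamma^n-\dot\gamma\|^2dt
  \le\int_0^1g_\gamma(\dot\gamma^n-\dot\gamma,\dot\gamma^n-\dot\gamma)\,dt
  =\En(\gamma^n)-\En(\gamma)+o(1)\le\En(\beta)-\En(\gamma)+o(1).
\]
But $\En(\gamma)\ge\En(\beta)$ by \eqref{eq:W}. Hence the convergence is strong and $\gamma$
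is a minimizer, so $\gamma=\beta$.
\end{proof}

\begin{prop}[Hadamard differentiability of the distance]\label{prop:dist}
Let $b=(\beta_0,\beta_1)$ and $r_n\downarrow0$. If $b_n\in\cC^2$ and
$(b_n-b)/r_n\to a$ in $\cH^2$, then $(W(b_n)-W(b))/r_n\to\Lambda(a)$.
\end{prop}

\begin{proof}
\emph{Directions in $\mathcal D^2$.} Let $a=(a_0,a_1)\in\mathcal D^2$ and
$h_t=(1-t)a_0+ta_1$, and fix $\lambda>0$ as in \eqref{eq:slater}. For small $r>0$, the path
$\beta+rh$ belongs to $\mathbb K$ and has endpoints $b+ra$. By \eqref{eq:Lambda},
\[
  W(b+ra)\le\En(\beta+rh)=W(b)+r\Lambda(a)+o(r).
\]
For the reverse inequality, choose $\gamma^r\in\mathbb K$ with endpoints $b+ra$ and
$\En(\gamma^r)\le W(b+ra)+r^2$. By the last display and Lemma~\ref{lem:stable},
$\gamma^r\to\beta$ in $\mathbb H$ as $r\downarrow0$. The path
$\gamma^r+r(\lambda\beta-h)$ is a sum of two elements of $\mathbb K$, so it lies in
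$\mathbb K$. Its endpoints are $(1+r\lambda)b$. Dilation invariance gives
$W((1+r\lambda)b)=W(b)$ and $\D_\beta\En(\beta)=0$. Since $\En$ is $C^1$ near $\beta$,
\[
  W(b)\le\En\big(\gamma^r+r(\lambda\beta-h)\big)
  =\En(\gamma^r)+r\D_{\lambda\beta-h}\En(\beta)+o(r)
  \le W(b+ra)-r\Lambda(a)+o(r).
\]
Thus $W(b+ra)=W(b)+r\Lambda(a)+o(r)$.

\medskip
\emph{General directions.} Concatenating paths gives
$W(p,q)\le W(p,p')/\tau+W(p',q)/(1-\tau)$ for $0<\tau<1$. Optimizing over $\tau$ shows that
$\sqrt W$ satisfies the triangle inequality. If $p,p'\in\cC$ lie in a small ball around
$\beta_0$, or around $\beta_1$, then the segment between them gives
$\sqrt{W(p,p')}\le C\|p-p'\|$. Hence $W$ is Lipschitz on $\cC^2$ near $b$. For any
$a'\in\mathcal D^2$, comparing $b_n$ with $b+r_na'$ now yields
\[
  \limsup_n\Big|\frac{W(b_n)-W(b)}{r_n}-\Lambda(a)\Big|\le C'\|a-a'\|_{\cH^2},
\]
with $C'$ independent of $a'$. Since $\mathcal D^2$ is dense in $\cH^2$, the claim follows.
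\end{proof}

\subsection{Central Limit Theorems}

Let $\mathbb G_\mu,\mathbb G_\nu,\mathbb G_\rho$ be independent Brownian bridges in
$\cH_0^*$, as in (T3). Put $\mathbb A_\mu=\D_{\mathbb G_\mu}B_\mu$, and define
$\mathbb A_\nu$ and $\mathbb A_\rho$ likewise. For a regular pair $(\mu,\nu)$ with minimizer
$\beta$ and $v=\log_\mu(\nu)$, set
\begin{gather*}
  \mathbb Z^{\log}_{\mu,\nu}=\D_{(\mathbb A_\mu,\mathbb A_\nu)}\Log(B_\mu,B_\nu),\qquad
  \mathbb Z^{\exp}_{\mu,\nu}=\D_{(\mathbb A_\mu,\mathbb Z^{\log}_{\mu,\nu})}\Exp(B_\mu,v),\\
  \mathbb Z^d_{\mu,\nu}=\frac\varepsilon2\ip{(\D_{\mathbb A_\mu}S_{B_\mu})v}{v}
  +\varepsilon\ip{S_{B_\mu}v}{\mathbb Z^{\log}_{\mu,\nu}} .
\end{gather*}
The first two are computed from \eqref{eq:lin} and \eqref{eq:DLog}. For $(\mu',\nu')$ near
$(\mu,\nu)$, write $v'=\log_{\mu'}(\nu')$ and
\[
  \Theta(\mu',\nu')=\big(\exp_{\mu'}(v'),\ v',\ \tilde{\mathbf g}_{\mu'}(v',v'),\
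  d_S^2(\mu',\nu')\big)\in\mathbb Y:=C^1([0,1];\cH)\times\cH\times\mathbb R^2 .
\]
The maps $\Theta$ and $\Imp$ are defined on $\|\cdot\|_*$-neighborhoods of the population
measures. We set them to zero elsewhere, which affects the estimators only with probability
tending to zero.

\begin{thm}[Limit theory and bootstrap consistency]\label{thm:main}
Suppose Assumption~\ref{as:standing} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $(\mu,\nu)$ be a regular pair whose minimizer $\beta$ is the only minimizer of
\eqref{eq:distance}. Then $\Theta(\mu,\nu)=(\beta,v,d_S^2(\mu,\nu),d_S^2(\mu,\nu))$, and
\[
  \sqrt n\big(\Theta(\widehat\mu_n,\widehat\nu_n)-\Theta(\mu,\nu)\big)\rightsquigarrow
  \mathbb Z_{\mu,\nu}:=\big(\mathbb Z^{\exp}_{\mu,\nu},\mathbb Z^{\log}_{\mu,\nu},
  \mathbb Z^d_{\mu,\nu},\mathbb Z^d_{\mu,\nu}\big)\quad\text{in }\mathbb Y.
\]
\item Let $(\mu,\nu)$ and $(\mu,\rho)$ be regular pairs. Let $w$ be the parallel field along
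$\exp_\mu(\log_\mu(\nu))$ with $w_0=\log_\mu(\rho)$, and suppose that
$(\nu,w_1)\in\mathfrak D_{\exp}$. Then, in $C^1([0,1];\cH)$,
\[
  \sqrt n\big(\Imp(\widehat\mu_n,\widehat\nu_n,\widehat\rho_n)-\Imp(\mu,\nu,\rho)\big)
  \rightsquigarrow\mathbb Z^{\Imp}_{\mu,\nu,\rho}:=\D_{(\mathbb A_\nu,k_1)}\Exp(B_\nu,w_1),
\]
where $(h,k)$ solves \eqref{eq:lin} along that geodesic with
$(h_0,\dot h_0,k_0)=(\mathbb A_\mu,\mathbb Z^{\log}_{\mu,\nu},\mathbb Z^{\log}_{\mu,\rho})$.
\item Both limits are centered Gaussian. Under the hypotheses of \textup{(a)} and
\textup{(b)} respectively,
\begin{align*}
  \sqrt n\big(\Theta(\widehat\mu_n^B,\widehat\nu_n^B)-\Theta(\widehat\mu_n,\widehat\nu_n)\big)
  &\rightsquigarrow_B\mathbb Z_{\mu,\nu},\\
  \sqrt n\big(\Imp(\widehat\mu_n^B,\widehat\nu_n^B,\widehat\rho_n^B)
  -\Imp(\widehat\mu_n,\widehat\nu_n,\widehat\rho_n)\big)
  &\rightsquigarrow_B\mathbb Z^{\Imp}_{\mu,\nu,\rho}.
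\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
Write $(p,q,q')=(B_{\mu'},B_{\nu'},B_{\rho'})$ for measures near the population ones. By
Lemma~\ref{lem:cone}, \eqref{eq:W} and Propositions~\ref{prop:exp} and~\ref{prop:log},
\begin{align*}
  \Theta(\mu',\nu')&=\big(\Exp(p,\Log(p,q)),\ \Log(p,q),\ Q(p,q),\ W(p,q)\big),\\
  \Imp(\mu',\nu',\rho')&=\Exp\big(q,\ \PT(p,\Log(p,q),\Log(p,q'))\big),
\end{align*}
where each $\Log$ is the branch attached to the corresponding regular pair. This gives the
stated value of $\Theta(\mu,\nu)$. Every entry other than $W$ is smooth near the population
point, and $W$ is Hadamard differentiable there by Proposition~\ref{prop:dist}. The entries
$Q$ and $W$ have the same derivative $\Lambda$. Differentiating the definition of $Q$
directly shows that, for $a_0\perp B_\mu$,
\[
  \Lambda(a_0,a_1)=\frac\varepsilon2\ip{(\D_{a_0}S_{B_\mu})v}{v}
  +\varepsilon\ip{S_{B_\mu}v}{\D_{(a_0,a_1)}\Log}.
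\]
Hence $\Lambda(\mathbb A_\mu,\mathbb A_\nu)=\mathbb Z^d_{\mu,\nu}$.

If $r_n\downarrow0$ and $(\mu_n-\mu)/r_n\to\sigma$ in $\cH^*$, then
$(B_{\mu_n}-B_\mu)/r_n\to\D_\sigma B_\mu$ by Lemma~\ref{lem:B}. By the chain rule, $\Theta$
and $\Imp$ are therefore Hadamard differentiable in the sense of (T4). Their derivatives are
bounded and linear, and they send the Brownian bridges to $\mathbb Z_{\mu,\nu}$ and
$\mathbb Z^{\Imp}_{\mu,\nu,\rho}$. These limits are thus centered Gaussian, and all four
convergence statements follow from (T3) and (T4).
\end{proof}

\begin{rmk}[Comparison with the original statement]
The hypotheses of \citet[Theorems 3.5--3.8]{SGM} imply ours. They also assume
$s>m+d/2$ for an integer $m>d/2$, global uniqueness of the population logarithm and, in (a),
$\mu\ne\nu$. They realize the Brownian bridges as functionals on $C^m(X)$. Under their
assumptions $\cH$ embeds continuously in $C^m(X)$, so their bridges restrict to ours, and
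convergence in their norm implies convergence in $\cH^*$. Their limits and ours are thus the
same derivatives of the same maps, evaluated at the same bridges.
\end{rmk}

\begin{rmk}[Asymptotic variance of the distance]
In the setting of (a), let $\phi_t=\varepsilon\,[(\id-J_{\beta_t})^{-1}\dot\beta_t]/\beta_t$.
Insert the formula of Lemma~\ref{lem:B} into \eqref{eq:Lambda}. The factors $\id+J$ cancel,
leaving
\[
  \mathbb Z^d_{\mu,\nu}=\mathbb G_\nu(\phi_1)-\mathbb G_\mu(\phi_0)
  \sim N\big(0,\ \mu(\phi_0^2)+\nu(\phi_1^2)\big),
\]
since $\mu(\phi_0)=\nu(\phi_1)=0$ by \eqref{eq:fixed}. If $\mu\ne\nu$, then $\phi_0$ is a
nonzero continuous function. As $\mu$ has full support, the variance is then positive.
\end{rmk}

\begin{rmk}[Distribution-valued curves]
Define $M:\cH\to\cH^*$ by $M(p)(f)=\ip{p}{pf}$, so that $M(B_\mu)=\mu$. This map is bounded
and quadratic, so it acts smoothly on $C^1$ curves. The conclusions for the geodesic and the
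imputed curve therefore pass to their images in $C^1([0,1];\cH^*)$, and to Hadamard
differentiable functionals of those images.
\end{rmk}

\section{Discussion}

Entropic transport enters the proof only through Lemmas~\ref{lem:B} and~\ref{lem:cone} and
the feasibility property \eqref{eq:slater}. The rest concerns a smooth metric satisfying
\eqref{eq:two}, defined near a convex cone whose unit vectors form a compact set. We have not
reproved auxiliary results of \citet{SGM} that the limit theorems do not need, such as the
time regularity of minimizers in $H^m(X)^*$. Two restrictions of the original remain. The
algebra property of $\cH$ excludes the squared Euclidean cost. Also, the lower bound on the
density is assumed along the whole minimizer, and we do not know whether it follows from
bounds at the endpoints.

\appendix
\section{Technical Tools}\label{sec:tools}

In (T1) and (T2), $O$ is an open subset of a Banach space $\mathbb E$.

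\paragraph{(T1) Composition.} Let $F$ be a smooth map from $O$ to a Banach space $\mathbb F$.
Then $y\mapsto F\circ y$ is smooth from $C([0,1];O)$ to $C([0,1];\mathbb F)$, and its
derivative is computed pointwise. This is the omega lemma \citep[Section~2.4]{AMR}.

\paragraph{(T2) Flows.} Let $F:O\to\mathbb E$ be smooth. The set of $x$ for which
$\dot y=F(y)$, $y_0=x$ has a solution in $O$ on $[0,1]$ is open. On this set the unique
solution is a smooth function of $x$ with values in $C([0,1];\mathbb E)$, and its derivative
solves the linearized equation. Following \citet{Robbin}, one applies (T1) and the implicit
function theorem to $y-x-\int_0^{\cdot}F(y_t)\,dt=0$. The derivative in $y$ is $\id-V$ for a
Volterra operator $V$, and it is invertible because $\|V^j\|_{\rm op}\le C^j/j!$.

\paragraph{(T3) Empirical Measures in $\cH^*$.} The map $x\mapsto\delta_x$ is bounded and
continuous from $X$ to the separable Hilbert space $\cH^*$. By the Hilbert space central
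limit theorem \citep[Section~1.8]{VW},
$\sqrt n(\widehat\mu_n-\mu)\rightsquigarrow\mathbb G_\mu$ in $\cH^*$. Here $\mathbb G_\mu$ is
the centered Gaussian element of $\cH_0^*$ with
$\operatorname{Var}\mathbb G_\mu(f)=\operatorname{Var}_\mu(f)$. Thus the unit ball of $\cH$
is a uniformly bounded Donsker class. For such a class the bootstrap is consistent, that is,
$\sqrt n(\widehat\mu_n^B-\widehat\mu_n)\rightsquigarrow_B\mathbb G_\mu$
(\citealp{GZ}; \citealp[Theorem~3.6.1]{VW}). By independence, both statements hold jointly
for several populations.

\paragraph{(T4) The Delta Method.} Let $\Phi$ map $\cP^j\subset(\cH^*)^j$ to a Banach space,
and let $P\in\cP^j$. Suppose that $\Phi$ is Hadamard differentiable at $P$. This means that
there is a bounded linear map $\Phi'$ on $(\cH_0^*)^j$ such that
$(\Phi(P_n)-\Phi(P))/r_n\to\Phi'\sigma$ whenever $r_n\downarrow0$, $P_n\in\cP^j$ and
$(P_n-P)/r_n\to\sigma$. Let $\mathbb G$ be the joint limit in (T3). Then
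\[
  \sqrt n\big(\Phi(\widehat P_n)-\Phi(P)\big)\rightsquigarrow\Phi'\mathbb G,\qquad
  \sqrt n\big(\Phi(\widehat P_n^B)-\Phi(\widehat P_n)\big)\rightsquigarrow_B\Phi'\mathbb G
\]
by \citet[Theorems 3.9.4 and 3.9.11]{VW}.

\end{document}
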